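# Beyond Greedy: Tight Worst-Case Bounds on Lookahead for Interactive User Intention Understanding

Claude

*Autonomous unpublished manuscript*

***Abstract*—A questioner that seeks a user's target among $n$ items by yes-or-no questions may plan $k$ questions ahead, as the IHS algorithm of Yang and Tang does. We determine how much this can save or cost. We study the version of IHS that asks the most balanced question of an optimal plan, and we count the expected number of questions until the hardest target ranks first. Fix an error probability $p$ and a discount factor $p/(1-p)<\gamma<1$. For all $k$ up to a small power of $n$, the worst-case ratio of IHS to the optimal questioner is $\Theta(\log n+k/\log(k+1))$. For $p=\gamma=0$ it is $\Theta(\log n+k)$. We also show that the successful horizons can be prescribed. For any nonempty set of horizons up to order $\log^2 n$, one tag matrix makes these horizons optimal up to a constant and all other horizons in that range $\Theta(\log n)$ times slower.**

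## I. Introduction

A user who cannot describe an item can often still say whether it has a given tag. Yang and Tang [1] built a search system on this observation. It discounts the items that contradict an answer and ranks the items by weight. Their *Interactive Heuristic Search* (IHS) finds the $k$ tags that remove the most weight under the worst answers, asks one of them, and plans again. They report gains of 26–28% over two baselines. One is Greedy, which is the case $k=1$. The other is *Static Heuristic Search* (SHS), which asks the whole plan before replanning.

It is natural to hope that a longer horizon would enlarge these gains. We ask how far this can go. There are three difficulties.

**Replanning.** A plan is judged as a whole but is abandoned after one question. Its value says little about the question actually asked.

**Mistaken answers.** Discounted items can return. A hard instance must control the questioner along almost all error sequences.

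**Ties.** The minimax objective often has many optimal plans. A lower bound should hold for all of them.

We make three contributions, all for the version of IHS and the cost defined in Sections III and IV.

First, we prove a guarantee for every horizon and every tag matrix (Theorem 1).

Second, we show that performance can depend on the horizon in an arbitrary way (Theorem 2). In particular, two-step IHS can beat Greedy by a factor $\Theta(\log n)$ and can lose to Greedy by the same factor. Neither factor can be increased.

Third, we show that long horizons are harmful in the worst case (Theorem 3). There are matrices on which Greedy needs $O(\log n)$ questions and IHS needs $n^{\Omega(1)}$. Together, the theorems determine the worst-case ratio for every horizon up to a small power of $n$.

Section II reviews earlier work. Sections III and IV define the problem and the algorithms. Section V states the results, and Section VI gives the constructions. Section VII concludes. The proofs are in the Appendix.

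## II. Related Work

**Greedy Identification.** Without errors, Greedy approximates the minimum depth of a decision tree within a tight factor $\Theta(\log n)$ [2]. For a uniformly random target, the tight factor is $\Theta(\log n/\log\log n)$ [3]. Our first construction uses the familiar idea of offering Greedy a slow family of tests that looks slightly better than a fast one [3], [4]. Here that preference must depend on the horizon and survive errors. Our splitting number is a weighted form of a standard parameter of exact learning [5].

**Search with Errors.** The weight update of [1] is the one in Nowak's soft-decision generalized binary search [6], which also uses the condition $\gamma>p/(1-p)$. We use the likelihood-ratio supermartingale of that work, which goes back to Burnashev and Zigangirov [7]. Potentials that count weighted pairs appear in [8]. Approximation guarantees for other greedy rules under noise are given in [9].

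**Lookahead.** Murthy and Salzberg [10] found experimentally that lookahead can produce larger decision trees than greedy induction. For active search, a different objective, Garnett et al. [11] proved that a longer horizon can beat a shorter one by any factor. Chen and Krause [12] compare greedy batch selection with the best batch policy. The rank bounds in [1] do not compare IHS with an optimal questioner. We know of no earlier tight ratio for lookahead in item identification as a function of the horizon.

## III. Problem

*Definition 1:* **Tag Matrix.** A tag matrix $X$ has $n\ge2$ items, and any two items differ on some tag. We identify a tag with the set of items that have it. Its two *sides* are this set and its complement.

*Definition 2:* **Interaction.** The user has a target $v$. In each round the questioner asks whether $v$ has some tag; repetitions are allowed. Each answer is wrong independently with probability $p$. Weights start at 1, and each item that contradicts the answer has its weight multiplied by $\gamma$.

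We fix $p$ and $\gamma$ in one of two regimes:

- the *discounted* regime, $0\le p<1/2$ and $p/(1-p)<\gamma<1$;
- the *exact* regime, $p=\gamma=0$, with the convention $0^0=1$.

The restriction on $\gamma$ is natural. For $\gamma>0$, Theorem 1 of [1] bounds the expected rank by $n[(1-\alpha)(1+p(1-\gamma)/\gamma)]^t$, where $\alpha\le(1-\gamma)/2$. This can decay only if $\gamma>p/(1-p)$.

Write $\delta=1-\gamma$. Positive constants $c,C$ and the constants in asymptotic notation depend only on $p$ and $\gamma$.

**Problem.** Let $\tau$ be the first time at which $v$ has strictly the largest weight. The *cost* of a questioner is $\max_v\mathbb E_v[\tau]$. Let $\mathrm{OPT}$ be the infimum of the cost over all adaptive, possibly randomized, ways of choosing the questions. The experiments in [1] also stop when the target ranks first, but they average over targets.

## IV. Approach

### A. Framework

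Let $\mu$ be the normalized weight vector and $\mu_{\max}$ its largest entry. We call $\mu(S)$ the *mass* of a set $S$. The *balance* of a tag is $b_\mu(q)=\min\{\mu(q),1-\mu(q)\}$, and $b^*(\mu)=\max_q b_\mu(q)$. Greedy asks a tag of largest balance.

The *splitting number* $D$ of $X$ is the least number such that
$$b^*(\mu)\ge(1-\mu_{\max})/D\quad\text{for every distribution }\mu .$$

### B. Interactive Heuristic Search

A *plan* is a sequence $Q=(q_1,\dots,q_k)$ of tags, with repetitions allowed. Its *value* is the mass left by the worst answers:
$$F(Q)=\max_{\mathbf l\in\{0,1\}^k}f_Q(\mathbf l),\qquad f_Q(\mathbf l)=\sum_i\mu_i\,\gamma^{|\{j:\,x_{iq_j}\ne l_j\}|}.\tag{1}$$
Here $x_{iq}=1$ if item $i$ has tag $q$, and $x_{iq}=0$ otherwise. A plan is *optimal* if it minimizes $F$. This is Eq. (8) of [1].

That paper does not say which tag of the plan to ask, and some rule is needed. With two items and $\gamma=0$, a useless tag and a separating tag form an optimal plan, and one could ask the useless tag forever.

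We let $\mathrm{IHS}_k$ choose an optimal plan, ask **a most balanced tag of that plan**, and replan. Thus $\mathrm{IHS}_1$ is Greedy. Ties are broken by any deterministic rule, and all our results hold for every such rule. $\mathrm{SHS}_k$ asks all $k$ tags of an optimal plan before it replans.

## V. Theoretical Analysis

Put $\tilde k=k/\ln(k+1)$ in the discounted regime and $\tilde k=k$ in the exact regime.

**A Guarantee for Every Horizon.**

*Theorem 1:* For every tag matrix and every $k\ge1$, we have $\mathrm{OPT}\ge c\log n$ and
$$\mathrm{cost}(\mathrm{IHS}_k)\le C\,(\mathrm{OPT}+\tilde k)\log n .$$

**Any Set of Horizons Can Be the Good One.**

*Theorem 2:* Let $h$ be a sufficiently large integer and let $A\subseteq\{1,\dots,h^2\}$ be nonempty. There is a matrix with $n=\Theta(2^{9h})$ items and $O(n)$ tags such that, for every $k\le h^2$,
$$\mathrm{cost}(\mathrm{IHS}_k)=\begin{cases}\Theta(\mathrm{OPT})&k\in A,\\ \Theta(\mathrm{OPT}\cdot\log n)&k\notin A.\end{cases}$$

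For example, $A=\{1\}$ makes Greedy beat every horizon from 2 to $h^2$ on a single matrix. Taking $A$ to be the even numbers makes the cost jump up and down by a factor $\Theta(\log n)$ at each step.

**The Price of a Long Horizon.**

*Theorem 3:* There is a constant $C_0$ with the following property. Let $k$ be sufficiently large and let $h$ be an integer with $C_0\log k\le h\le k$. There is a matrix with $n=2^{\Theta(h)}$ items and polynomially many tags on which
$$\mathrm{cost}(\mathrm{Greedy})=\Theta(\log n),\qquad \mathrm{cost}(\mathrm{IHS}_k)=\Theta(\tilde k\log n).$$
In the exact regime, this matrix also has $\mathrm{cost}(\mathrm{SHS}_k)=O(k\log n/\log k)$.

So in the exact regime, replanning after each answer can itself lose a factor $\Omega(\log k)$.

*Corollary 1:* There is $c>0$ such that, for large $n$ and $1\le k\le n^c$, the supremum of $\mathrm{cost}(\mathrm{IHS}_k)/\mathrm{OPT}$ over matrices with at most $n$ items is $\Theta(\log n+\tilde k)$.

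*Proof:* Theorem 1 gives the upper bound. Let $h$ be a small constant multiple of $\log n$, rounded down. If $k\le h^2$, Theorem 2 with $k\notin A$ gives a ratio $\Omega(\log n)$. If $k\ge h$, Theorem 3 gives a ratio $\Omega(\tilde k)$. Finally, $\tilde k=O(\log n)$ for $k<h$, and $\log n=O(\tilde k)$ for $k>h^2$. ∎

## VI. Constructions

### A. Prescribed Horizons

Let $K=h^2$, $d=2^h$ and $M=d^3$. Put $e_0=0$. For $1\le a\le K$, put $e_a=1$ if $a\in A$ and $e_a=-1$ otherwise, and set
$$u'_a=5(K+1-a),\qquad u_a=u'_a+e_a-e_{a-1}.$$
For $a>K$ set $u_a=u'_a=0$. Both sequences are nonnegative and nonincreasing.

Let $U$ be a disjoint union of blocks $U_1,\dots,U_d$ with $|U_a|=M+u_a$. Let $V$ be a disjoint union of blocks $V_1,\dots,V_{d/2}$ with $|V_a|=M+u'_a$. In each block, label the elements by strings in $\{0,1\}^{3h}$, using every string once or twice.

The items are the triples $(x,y,z)\in U\times V\times\{0,1\}^h$. The block of $x$ is the item's *row*, and the block of $y$ is its *column*. Its *code* is the $7h$-bit string formed by the two labels and $z$. There are four kinds of tags:

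- *row tags*, one for each row;
- *bit tags*, consisting of the items of one row that have a 1 in one position of the code;
- *singletons*, one for each item;
- *bait tags* $B_{a,j}=\{y\in V_a,\ z_j=1\}$.

Initially every row tag and bait tag has mass within $d^{-3}$ of $1/d$. Compare the total mass of the $k$ heaviest rows with that of the $k$ heaviest bait tags from distinct columns. For $k\le K$ the difference is
$$\frac{kM+\sum_{a\le k}u_a}{dM+\sum_a u_a}-\frac{kM+\sum_{a\le k}u'_a}{dM+2\sum_a u'_a}=\frac{e_k+o(1)}{dM}.\tag{2}$$

This tiny difference decides which kind of tag is asked first. Asking tags of one kind makes that kind more attractive, so the choice persists. Rows lead to the target in $O(d)$ questions, whereas bait tags take $\Omega(dh)$.

### B. Long Horizons

The items are the triples $(a,s,z)\in[m]\times[k^3]\times Z^h$. We call $a$ the *group* and $z_1,\dots,z_h$ the *digits*. We set $m=\lfloor k/\ell\rfloor$, with $\ell$, $Z$ and the *local tags* chosen as follows.

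**Discounted regime.** Fix a rational $\sigma\in(1/2,1)$ with $\sigma/(1-\sigma)\le\gamma^{-1/2}$. Let $Z$ be a finite set with a subset $Z_1$ of density $\sigma$. The local tags are $\{\text{group }a,\ z_j\in Z_1\}$. Put
$$\omega=\sigma+(1-\sigma)\gamma,\qquad \rho=(1-\sigma+\sigma\gamma)/\omega\in(\gamma,1).$$
Let $\ell=\Theta(\log k)$ be the least integer with $\max\{\omega,\rho\}^{\ell/2}\le k^{-8}$.

**Exact regime.** Let $Z=\{0,1,2\}$, $\sigma=2/3$ and $\ell=4$. The local tags are $\{\text{group }a,\ z_j\ne0\}$ and $\{\text{group }a,\ z_j\ne1\}$.

In both regimes $m=\Theta(\tilde k)$, and we add three more kinds of tags:

- *prefix tags* $\{a\le a_0\}$ for $a_0\in[m]$;
- *fillers* $\{s=s_0\}$ for $s_0\in[k^3]$;
- *ball tags*, defined next.

The *pattern* of an item is its membership vector in the local tags of its group. A *ball* consists of the items of one group whose pattern is within Hamming distance $\varepsilon h$ of a given vector. The constant $\varepsilon\in(0,1)$ is so small that at most $\sigma^{-h/4}$ vectors lie within that distance. Every initial segment of a ball, in a fixed order of the items, is a ball tag.

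Prefix tags would let a questioner find the group by binary search. But a long plan already separates the groups through its local tags, so it always prefers a filler to a prefix tag. IHS therefore examines the groups one at a time.

## VII. Conclusion and Future Work

We have determined, up to constants, the worst-case ratio of IHS with the most balanced tag asked first, for horizons up to a small power of $n$. No horizon in this range improves the order of Greedy's guarantee. Horizons with $\tilde k\gg\log n$ make it worse.

Our examples concern the hardest target, so they do not contradict the measurements in [1]. The tight ratio for a uniformly random target remains open. So do other rules for choosing a tag from the plan, and the Bayesian discount $\gamma=p/(1-p)$ with $p>0$.

## VIII. Appendix

### A. Preliminaries

For a tag $q$, fix a *minority side* $q^-$ of mass $b_\mu(q)$. The *majority answer* is the one that contradicts $q^-$. For a plan $Q$, let $N_Q(i)$ count the entries whose minority side contains $i$, and let $\beta$ be the largest balance in $Q$. The majority answers give
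$$F(Q)\ge\sum_i\mu_i\gamma^{N_Q(i)}\ge1-\delta k\beta.\tag{3}$$
Appending a tag never increases $F$, and a single tag has value $1-\delta b_\mu(q)$. Hence every optimal plan has
$$\beta\ge b^*(\mu)/k.\tag{4}$$

Let $r_i=w_i/w_v$ be the weights relative to the target, and let $R=\sum_ir_i=1/\mu_v$. The *far side* of a tag is the side without $v$. A question multiplies $r_i$ on the far side by a factor $\xi$, equal to $\gamma$ for a correct answer and $1/\gamma$ for a wrong one. In both regimes $\kappa=1-\mathbb E\xi>0$. If the far side has mass $\zeta$, the next value of $R$ satisfies
$$\mathbb E R'=(1-\kappa\zeta)R.\tag{5}$$

We use two standard facts about nonnegative supermartingales. Such a process exceeds $B$ times its initial value with probability at most $1/B$. If it falls by at least $c$ in expectation in each round before a stopping time, then that time has mean at most the initial value divided by $c$.

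*Lemma 1 (Exchange):* Suppose $\beta\le\delta F(Q)/2$. This holds in particular if $\beta\le\delta/(4k)$, and then $F(Q)\ge3/4$.

(a) $F(Q)=\sum_i\mu_i\gamma^{N_Q(i)}$.

(b) Let $Q$ be optimal. Remove one entry $q$ to get $Q'$, and put $\nu'_i=\mu_i\gamma^{N_{Q'}(i)}/F(Q')$. Then $\nu'$ is a distribution and $\nu'(q^-)\ge b^*(\nu')$.

*Proof:* The first assertion follows from (3).

Suppose $\mathbf l$ gives the minority answer to some entry. The minority side of that entry contributes at most $\beta$ to $f_Q(\mathbf l)$. The other side contributes $\gamma$ times what it would if this answer were flipped. So
$$f_Q(\mathbf l)\le\beta+\gamma F(Q)\le(1-\delta/2)F(Q).$$
This proves (a).

Since $F(Q')\ge F(Q)$, the same holds for $Q'$, so $\nu'$ is a distribution. Append to $Q'$ a tag of balance $b^*(\nu')\le1/2$ under $\nu'$. The new value is at most $F(Q')(1-\delta b^*(\nu'))$, whether or not the answers to $Q'$ are the majority ones. By (a), $F(Q)=F(Q')(1-\delta\nu'(q^-))$. Optimality gives (b). ∎

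### B. Theorem 1

*Lemma 2:* $\mathrm{OPT}\ge c\log n$ and $D\le6\,\mathrm{OPT}$.

*Proof:* Fix the questioner's random choices. There are fewer than $2^{t+1}$ answer histories of length at most $t$, and each has at most one strict leader. So a uniformly random target has $\Pr[\tau\le t]\le2^{t+1}/n$. With $\tau\ge1$, this gives the first bound.

Now fix $\mu$ and put $b=b^*(\mu)$. Suppose $\mu_u>1/2$ for some $u$, and take $u$ as the target. By time $\tau$ every other item has been separated from $u$, and each question separates mass at most $b$. Thus $1-\mu_u\le b\,\mathbb E\tau$.

Suppose instead that $\mu_{\max}\le1/2$. Fix the random choices and the rounds in which errors occur. For $t=\lfloor1/(4b)\rfloor$ rounds, give the majority answers under $\mu$, flipped in the error rounds. The items on the majority side of all these tags have mass at least $3/4$, so there are at least two of them. If any of them is the target, this is the actual run, and the target stays tied. Drawing the target from $\mu$ gives $\mathbb E\tau\ge3/(16b)$. ∎

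*Lemma 3:* Before time $\tau$, the tag asked by $\mathrm{IHS}_k$ has balance $\beta\ge c(1-\mu_{\max})/(D+\tilde k)$.

*Proof:* Let $Q$ be the chosen plan, with $F=F(Q)$ and $N=N_Q$.

In the exact regime, $\mu$ is uniform on at least two items. We may assume $\beta\le1/(4k)$. The distribution $\nu'$ of Lemma 1 is then uniform on a set of mass at least $3/4$, which has at least two items. So $\beta\ge\frac34\nu'(q^-)\ge3/(8D)$.

Now consider the discounted regime. If $\beta>\delta F/2$, then (3) and Jensen's inequality give $\beta>\delta\gamma^{k\beta}/2$. Either $\gamma^{k\beta}\le(k+1)^{-1/2}$ or $\beta>\delta/(2\sqrt{k+1})$. Both imply $\beta\ge c/\tilde k$.

Otherwise Lemma 1 applies. Put $\nu_i=\mu_i\gamma^{N(i)}/F$. For each entry $q$, the distributions $\nu$ and $\nu'$ agree pointwise within a factor $1/\gamma$. Hence $\nu(q^-)\ge\gamma^2b^*(\nu)$. Summing over the entries,
$$\mathbb E_\nu N\ge k\gamma^2(1-\nu_{\max})/D .$$
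Reweighting by the decreasing function $\gamma^N$ cannot increase the mean of $N$. So $\mathbb E_\mu N\ge\mathbb E_\nu N$, and the same holds after conditioning on any set of items. Also $\mathbb E_\mu N\le k\beta$.

If $\nu_{\max}\le1/2$, this gives $\beta\ge\gamma^2/(2D)$. If $\nu_u>1/2$, then $\mu_u>F/2\ge\beta$, so $N(u)=0$. Conditioning on $i\ne u$ gives
$$k\beta\ge(1-\mu_u)\,\mathbb E_\nu[N\mid i\ne u]\ge(1-\mu_{\max})k\gamma^2/D.\qquad∎$$

*Lemma 4:* For every target, $\mathrm{IHS}_k$ satisfies $\Pr[\tau>t]\le n\exp(-ct/(D+\tilde k))$.

*Proof:* Let $P(r)=\sum_{i<j}r_ir_j$ and $\Phi=\sqrt{P(r)}$. Initially $\Phi\le n$. Before time $\tau$ we have $\Phi\ge1$, because some $i\ne v$ has $r_i\ge1$.

For the tag asked, let $P_j$ be the fraction of $P(r)$ coming from pairs with $j$ items on the far side. If the two sides have total relative weights $s$ and $s'$, the three parts of $P(r)$ are at most $s^2/2$, exactly $ss'$, and at most $s'^2/2$. Hence $P_1^2\ge4P_0P_2$. Using $P_0+P_1+P_2=1$,
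$$\big[1-(\tfrac12P_1+P_2)(1-\xi)\big]^2-(P_0+P_1\xi+P_2\xi^2)=(\tfrac14P_1^2-P_0P_2)(1-\xi)^2\ge0 .$$
The quantity in square brackets is nonnegative. It follows that $\mathbb E\Phi'\le(1-\kappa P_1/2)\Phi$.

Finally, $P(\mu)\le(1-\mu_{\max}^2)/2\le1-\mu_{\max}$. By Lemma 3,
$$P_1=\beta(1-\beta)/P(\mu)\ge c/(D+\tilde k).$$
Iterating and applying Markov's inequality proves the lemma. ∎

Summing the tail bound gives
$$\mathrm{cost}(\mathrm{IHS}_k)\le C(D+\tilde k)\log n.\tag{6}$$
Theorem 1 follows from (6) and Lemma 2. ∎

### C. Theorem 2

**The Splitting Number.** A *cell* is the set of items with a given row and code. It has between one and four items in each column, so its size lies between $d/2$ and $2d$. We claim that if every cell has mass at most $1/2$, then
$$b^*(\mu)\ge\min\{\text{largest row mass},\ 1/(16h)\}.\tag{7}$$
This is clear if no row has mass above $1/2$. Otherwise, the majority sides of the heavy row's tag and of its $7h$ bit tags intersect in a cell. The minority sides of these tags then cover mass at least $1/2$, which gives (7).

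If $\mu_{\max}<1/(4d)$, then (7) gives $b^*\ge1/d$. Otherwise a singleton has balance at least $(1-\mu_{\max})/(4d)$. Hence $D\le4d$. The uniform distribution shows $D=\Omega(d)$, so $\mathrm{OPT}=\Omega(d)$ by Lemma 2.

By (6), it remains to prove that the cost is $\Omega(dh)$ for $k\notin A$ and $O(d)$ for $k\in A$.

**The Choice Persists.** Call a state *light* if every tag has mass at most $\lambda=\delta/(4K)$. In a light state, balance equals mass, and Lemma 1(a) applies to every plan. So $N_Q(i)$ counts the entries containing $i$, and for any two entries $q',q''$ of $Q$,
$$1-F(Q)\le\delta\sum_{q\in Q}\mu(q)-\delta^2\mu(q'\cap q'').\tag{8}$$
In general $1-F(Q)\le\delta\sum_{q\in Q}\mu(q)$, with equality for pairwise disjoint tags.

The *count* of a tag is its number of "no" answers minus its number of "yes" answers. A *row state* is one in which only row tags have been asked. A *bait state* is one in which only bait tags have been asked and, for some $s\le h-2$, the following hold:

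- Each column is *pending*, with $s$ tags of count 1, or *done*, with $s+1$ such tags. At least one column is pending.
- All other counts are 0, except that one tag in one pending column may have a negative count.

*Lemma 5:* In a light row state with $k\in A$, $\mathrm{IHS}_k$ asks a heaviest row tag. In a light bait state with $k\notin A$, it asks a heaviest bait tag.

*Proof:* Call the kind of tag named in the conclusion *active*, and the other of these two kinds *passive*. Under $\mu$, the coordinate $x$ is independent of $(y,z)$. The passive tags have their initial masses.

*Step 1: optimal plans contain only row tags and bait tags.* Replace every bit tag and singleton in an optimal plan by its row. If $\gamma>0$, any such replacement strictly decreases $F$, a contradiction. This argument uses only lightness.

If $\gamma=0$, the new plan is still optimal. Every row of positive mass has at least two surviving items of code 0, and these lie in no bit tag or bait tag. So the rows in the new plan are distinct and have positive mass. Otherwise a redundant entry could be replaced by an unused row of positive mass, which exists by lightness, and $F$ would decrease. Each enlarged entry therefore covers a new surviving item of code 0, again a contradiction.

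*Step 2: an optimal plan that uses a kind of tag contains a heaviest tag of that kind.* By independence, $F$ is the product of the values of the row part and the bait part. So each part is optimal for its length.

Suppose a nonempty part contains no heaviest tag, and let $q$ be one. If $q$ is disjoint from all tags in the part, replacing any entry by $q$ decreases $F$. Otherwise $q$ is a bait tag, and the part contains a lighter tag from the same column. Replace all copies of that tag by $q$. This decreases $F$, because the bits $z_j$ are independent within a column.

*Step 3: comparison of the two kinds.* Take a heaviest active tag from each row, or from each column in the bait case. These tags are disjoint. Let their masses be $m_1\ge\dots\ge m_L$, where $L\le d$. In the bait case each has at least half the mass of its column. So in both cases their average is at least $1/d$.

Call the state *level* if all row counts are equal, or, in the bait case, if all columns are pending and no count is negative.

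If the state is not level, then $m_L\le(1-c)m_1$. Therefore
$$\sum_{i\le k}m_i\ge\frac kd+\frac1L\sum_{i\le k<j}(m_i-m_j)\ge\frac kd+\frac c{d^2}.$$
The tags of an optimal plan have at least this total mass. So one of them has mass above $1/d+d^{-3}$, and is heavier than every passive tag. It is active, and Step 2 finishes this case.

If the state is level, the $m_i$ have their initial values. Suppose an optimal plan contains a passive tag. If it also contains an active tag, Step 2 gives two entries whose intersection has mass at least $1/(2d^2)$. The same is true if it contains two intersecting passive tags. In either case (8) gives $1-F<\delta\sum_{i\le k}m_i$. If it consists of disjoint passive tags, (2) gives the same inequality. This contradicts optimality. So the plan is entirely active, and Step 2 applies. ∎

**Runs of Errors.** In the discounted regime, choose $\theta>1$ with $p/(1-p)\le\gamma^\theta$, and $\eta\in(0,1)$ with $\theta(1-\eta)\ge1+\eta$. For a fixed tag, let $S$ be the number of wrong answers to it minus the number of correct ones. The gambler's ruin formula gives, for $B\ge1$,
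$$\Pr[\gamma^{-S}\text{ ever exceeds }B]\le B^{-\theta}.\tag{9}$$

**Bad Horizons.** Let $k\notin A$, and choose a target with $z=0$. It lies in no bait tag, so each bait tag has count $-S$. By (9), with probability at least $1-hd^{-\eta}$, every bait tag has $\gamma^{-S}\le d^{1-\eta}$ at all times. On this event, every bait state that occurs has all tag masses $O(d^{-\eta})$, and so is light. In the exact regime there are no negative counts, so this holds surely.

By Lemma 5, a tag with negative count is asked again. If there is no such tag, a tag of count 0 in a pending column is asked. Either way the next state is a bait state, with $s$ increasing when all columns are done. This continues through $s=0,\dots,h-2$, and each value of $s$ takes at least $d/2$ questions. Meanwhile the target is tied with the items that differ from it only in $x$. The cost is therefore $\Omega(dh)$.

**The Last Stage.** We show that from any state with $R\le11d$, the expected remaining time is $O(d)$. Before time $\tau$ we have $\mu_v\le1/2$, and we claim that
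$$\beta\ge\min\{\mu_v/2,\ \delta/(4k)\}.$$
Suppose not. Then Lemma 1 applies and $v$ lies in no minority side of the plan. So $\nu'_v\in[\mu_v,2/3]$, and the singleton $\{v\}$ gives $b^*(\nu')\ge2\mu_v/3$. Hence $\beta\ge\frac34\nu'(q^-)\ge\mu_v/2$, a contradiction.

By (5) and Jensen's inequality, $R+k\ln R$ falls in expectation by at least $\kappa\beta(R+k)\ge c$ per round. Its initial value is $O(d)$, which gives the bound.

**Good Horizons, Exact Regime.** Let $k\in A$. By Lemma 5, rows are asked until the state is not light, which takes at most $d$ rounds. The surviving items then lie in at most $5K$ rows. Here $R$ is their number. While $R>11d$, (7) and (4) give $\beta\ge1/(5K^2)$. So $R\le11d$ after $O(h^5)$ further rounds, and the cost is $O(d)$.

**Good Horizons, Discounted Regime.** Let $k\in A$. Let $T$ be the target's row and $\pi=\mu(T)$. Call the other rows *false*.

*Stage 1* lasts until the state is first not light. By Lemma 5, each of its rounds asks a heaviest row. A false row that is asked has mass at least $\pi$, so $1/\pi$ falls by at least $\kappa$ in expectation. If $T$ is asked, the expected fall is $\kappa(1/\pi-1)\ge\kappa$. So Stage 1 has expected length $O(d)$.

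*Stage 2* then lasts until $R\le11d$, but for at most $h^6$ rounds. Let $\mathcal E$ be the event that the following all hold:

1. Every false row tag has $\gamma^{-S}\le d^{1-\eta}$ at all times.
2. The tag $T$ and its bit tags have $\gamma^{-S}\le h^2$ at all times.
3. For the tag $T$, the quantity $\gamma^{-S}$ grows by a factor at most $d^{\eta/2}$ over every interval of Stage 2.

By (9), $\mathcal E$ fails with probability at most $d^{-\eta}+(7h+1)h^{-2}+h^6d^{-\eta/2}=O(1/h)$.

We prove by induction that, on $\mathcal E$, each round of Stage 2 asks $T$ or one of its bit tags, and that the far side has mass at least $c/h^4$.

By the induction hypothesis, weights are constant on cells. So bait tags and singletons have mass at most $8/d$.

To bound the false rows, rescale each update so that only the weights inside the asked tag change. In Stage 1, the items of $T$ have weight at least $h^{-2}$. A false row is asked only when it is heaviest, so its items have weights between $\gamma/(2h^2)$ and $d^{1-\eta}$. These weights do not change in Stage 2. Thus each false row has mass $O(h^2d^{-\eta})$. In particular, Stage 1 ends with $\pi>\lambda$.

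There are three cases.

*Case $\lambda<\pi\le1/2$.* Then $b^*\ge\lambda\ge c/h^2$.

*Case $\pi>1/2$.* Let $\rho_j$ be the value of $\gamma^{-S}$ for the $j$-th bit tag of $T$. The relative weight of an item of $T$ is the product of $\rho_j$ over the positions where its code differs from that of $v$. Hence
$$11d<R\le4d\prod_j(1+\rho_j).$$
Since $4e<11$, some $\rho_j$ is at least $1/(7h)$. It is also at most $h^2$, and cell sizes agree within a factor 4. So that bit tag has balance at least $c/h^2$.

In both of these cases (4) gives $\beta\ge c/h^4$. Only $T$ and its bit tags can have so large a balance.

*Case $\pi\le\lambda$.* The state is light. Since $\pi$ last dropped to $\lambda$ or below, only $T$ has been asked, by this same case of the induction. So condition 3 gives $\pi\ge c\lambda d^{-\eta/2}$. By (4), $\beta\ge\pi/k$, which exceeds the mass of every bait tag and false row. Step 1 of Lemma 5 excludes bit tags and singletons. So $T$ is asked, and its far side has mass at least $1/2$. This completes the induction.

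Now apply (5), stopping at the first round of Stage 2 whose far side has mass below $c/h^4$. The probability that $\mathcal E$ holds and Stage 2 ends with $R>11d$ is at most $n(1-c/h^4)^{h^6}=O(1/h)$.

So Stage 2 reaches $R\le11d$ except on an event $\mathcal B$ of probability $O(1/h)$. Outside $\mathcal B$, the three stages contribute $O(d)$ to $\mathbb E\tau$. By Lemma 4 and $D\le4d$, for a large enough $C$,
$$\mathbb E[\tau\mathbf 1_{\mathcal B}]\le Cdh\Pr[\mathcal B]+\sum_{t\ge\lfloor Cdh\rfloor}\Pr[\tau>t]=O(d).$$
Thus the cost is $O(d)$. Since $A$ is nonempty, $\mathrm{OPT}=\Theta(d)$, and Theorem 2 follows. ∎

### D. Theorem 3

**The Upper Bounds.** We first show that $D\le8/\varepsilon$. Fix $\mu$ and suppose that $b=b^*(\mu)<\varepsilon/8$. Every tag has mass at most $b$ or at least $1-b$. So if a chain of tags grows from the empty set to mass above $1/2$, one of its steps adds mass at least $1-2b$.

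The prefix tags therefore give a group of mass at least $1-2b>3/4$. Consider the ball centered at the majority answers to its at most $2h$ local tags. By Markov's inequality, the items of the group outside this ball have mass at most $2b/\varepsilon<1/4$. So the ball has mass above $1/2$. Its initial segments give an item of mass at least $1-2b$. Thus $b\ge(1-\mu_{\max})/2$, as required.

By (6) and Lemma 2, Greedy has cost $\Theta(\log n)$, and $\mathrm{IHS}_k$ has cost $O(\tilde k\log n)$.

For $\mathrm{SHS}_k$ in the exact regime, start with the $R$ surviving items as one part. Repeat the following $k$ times, stopping early if all parts are single items: split a largest part by a tag that leaves at least a $1/(2D)$ fraction on each side. If the largest final part has size $L\ge2$, then all $k+1$ parts have size at least $L/(2D)$. So an optimal plan leaves at most $\max\{1,2DR/(k+1)\}$ items. Hence $O(\log n/\log k)$ plans suffice.

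**Optimal Plans Avoid Prefix Tags.** A digit is *fresh* in a group if no local tag on that group and digit has been asked. Define
$$\begin{array}{lll}\varphi(j)=\omega^j,&\Lambda=k^6&\text{in the discounted regime},\\ \varphi(j)=3^{-\lfloor j/2\rfloor}(2/3)^{j\bmod2},&\Lambda=3&\text{in the exact regime}.\end{array}$$
In both regimes $\varphi$ is decreasing, and
$$\varphi(j)\ge2\Lambda\varphi(\ell)\ \text{ for }j<\ell/2,\qquad\Lambda\varphi(2\ell)\le\varphi(\ell).\tag{10}$$

Call a state *regular* if the following hold:

- Only local tags have been asked. In the exact regime, all answers were "no".
- Every group has at least $h/2$ fresh digits.
- The group masses $\mu(a)$ agree within a factor $\Lambda$.

In a regular state, $s$ is uniform and independent of $(a,z)$, and the digits are independent within each group. A pattern has at most a $\sigma^{h/2}$ fraction of its group's mass. So every ball tag has mass at most $\sigma^{h/4}$. We take $C_0$ so large that $h\ge4\ell$ and
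$$k\sigma^{h/4}\le k^{-7}\varphi(\ell)/(m\Lambda).\tag{11}$$

Call the prefix tags *idle*. In the exact regime, also call a local tag idle if its digit is not fresh. An idle tag is constant on the positive-weight items of each group.

*Lemma 6:* In a regular state, an optimal plan contains no idle tag. It contains at least $\ell/2$ local tags from every group.

*Proof:* Suppose a sequence of at most $k$ tags has $k_a$ non-idle local tags in group $a$, and $r$ fillers. Put $G=\max_a\mu(a)\varphi(k_a)$.

*Lower estimate.* We claim that
$$F\ge G(1-\delta r/k^3)-k\sigma^{h/4}.\tag{12}$$
Take a group $a$ attaining $G$. Answer each idle tag according to this group. Answer "no" to fillers, ball tags and the local tags of other groups. The fillers retain a fraction at least $1-\delta r/k^3$, and the ball tags remove mass at most $k\sigma^{h/4}$. It remains to answer the group's own tags so as to retain a fraction $\varphi(k_a)$.

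In the discounted regime, the odds of a local tag within its group always have the form $\gamma^j\sigma/(1-\sigma)$ for an integer $j$. By the choice of $\sigma$, its balance within the group is at most $1-\sigma$. Answering the tags one by one with the majority within the group retains a fraction at least $\omega$ each time.

In the exact regime, we can retain $1/3$ for a digit that carries both tags, and $2/3$ for a digit that carries one. Since $(2/3)^2>1/3$, the product is at least $\varphi(k_a)$. This proves (12).

*Upper estimate.* Suppose all $k_a$ lie in $[\ell/2,2\ell]$. We claim that some choice of $k_a$ local tags per group, together with $r$ distinct fillers, has
$$F\le(1+k^{-7})\,G\,(1-\delta r/k^3).\tag{13}$$
By independence and Lemma 1(a), the fillers contribute exactly the last factor. So take $r=0$.

In the exact regime, use both tags on $\lfloor k_a/2\rfloor\ge1$ fresh digits. If $k_a$ is odd, add one tag on another fresh digit. Every item then has some chosen tag of its own group. So no answer vector is consistent with two groups, and $F=G$.

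In the discounted regime, use $k_a$ distinct fresh digits. Suppose an answer vector says "yes" $y_a$ times in group $a$, and put $y=\sum_ay_a$. Group $a$ contributes
$$\mu(a)\,\omega^{k_a}\rho^{k_a-y_a}\gamma^{y-y_a}\le G\rho^{(k_a-y_a)+(y-y_a)}.$$
Set aside one group with the largest $y_a$; it contributes at most $G$. For every other group $y-y_a\ge y_a$, so the exponent is at least $k_a\ge\ell/2$. Hence $F\le G(1+m\rho^{\ell/2})$, which proves (13).

*Comparison.* Now let $Q$ be optimal, with parameters $k_a,r,G$. Let $\mu^-$ and $\mu^+$ be the smallest and largest group masses. Since $k<m(\ell+1)$ for large $k$, some $k_a$ is at most $\ell$. Thus $G\ge\mu^-\varphi(\ell)$. By (11), the error term in (12) is at most $k^{-7}G$.

Compare $Q$ with $\ell$ local tags per group. By (12) and (13),
$$G\le(1+o(1))\,\mu^+\varphi(\ell)<2\Lambda\mu^-\varphi(\ell).$$
So (10) forces $k_a\ge\ell/2$ for every $a$. Also by (10), replacing each $k_a$ by $\min\{k_a,2\ell\}$ does not increase $G$.

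If $Q$ contained an idle tag, there would be room for these local tags and $r+1$ fillers. By (13) and (12), the resulting value would be at most
$$(1+k^{-7})\,G\,\big(1-\delta(r+1)/k^3\big)<G(1-\delta r/k^3)-k^{-7}G\le F(Q).$$
Padding this sequence to length $k$ contradicts optimality. ∎

**The Lower Bound, Exact Regime.** Answer "no" in every round. In a regular state, Lemma 6 shows that $\mathrm{IHS}_k$ asks a fresh local tag in a heaviest group, since fillers and ball tags are lighter. The answer divides that group's weight by 3. So the groups are visited in turn, and the state stays regular for $m\lfloor h/2\rfloor$ rounds.

Take as target any item that survives these rounds. Ties are broken deterministically, so this is its actual run. It stays tied with the items that differ from it only in $s$. The cost is $\Omega(mh)$.

**The Lower Bound, Discounted Regime.** Choose a target that lies in no local tag. In a regular state, a fresh tag in a heaviest group has balance at least $(1-\sigma)/m$. By (4), $\beta\ge k^{-2}$ for large $k$. Fillers and ball tags are lighter than this. By Lemma 6, the question is a local tag, and its group has mass at least $k^{-2}$.

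Run the process until it reaches an irregular state or time $t_0=\lfloor c_1mh\rfloor\le k^2$, where $c_1$ is a small constant. Let $Y_a(t)$ be the total relative weight of group $a$, with common initial value $Y_0$. Let $j_a(t)$ be the number of its digits that are not fresh.

A question in group $a$ does not increase $Y_a$ in expectation, and a fresh one multiplies its expectation by $1-\kappa\sigma$. It leaves the other groups unchanged. So $R_t$ and $Y_a(t)(1-\kappa\sigma)^{-j_a(t)}$ are supermartingales. With probability $1-O(1/k)$, the following hold for all groups $a$ and all times $t'\le t$ of this run:
$$R_t\le k^3R_{t'},\qquad Y_a(t)\le k^2Y_0(1-\kappa\sigma)^{j_a(t)}.\tag{14}$$
We show that on this event no irregular state is reached.

*Group masses.* If group $a$ was last asked at time $t'$, then $Y_a(t)\ge\gamma k^{-2}R_{t'}$. If it was never asked, then $Y_a(t)=R_0/m$. In both cases (14) gives $\mu(a)\ge\gamma k^{-5}\ge1/\Lambda$.

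*Fresh digits.* By time $t$, some group has been asked at most $t/m$ times, so $R_t\ge Y_0\gamma^{t/m}$. If group $a$ is asked at time $t$, then $Y_a(t)\ge k^{-2}R_t$. With (14), this gives
$$(1-\kappa\sigma)^{j_a(t)}\ge k^{-4}\gamma^{t/m}.$$
Hence $j_a(t)\le C(\log k+t/m)\le h/2-1$, provided $c_1$ is small and $C_0$ is large. After the question, the group still has at least $h/2$ fresh digits.

So with probability $1-O(1/k)$, only local tags are asked for $t_0$ rounds. Throughout, the target is tied with the items that differ from it only in $s$.

In both regimes the cost is $\Omega(mh)=\Omega(\tilde k\log n)$. ∎
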